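# A Short Proof of the Oracle Bound for Noisy Matrix Completion under Sparse Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the error bound of Soni, Jain, Haupt, and Gonella for sparsity-penalized maximum likelihood estimation of a matrix from noisy observations at random locations. Existing proofs use Bernstein's inequality to show that the sample set is representative, analyze the estimator conditionally on that event, and treat the exceptional event separately. We replace these three stages by one calculation, in which a fractional power of the likelihood ratio is averaged over the locations and the noise together. The complete proof takes about a page and uses nothing deeper than Jensen's inequality. It also strengthens the theorem: the leading constant falls from $3$ to $7/4$, the remainder term disappears, and the hypotheses are weaker.

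**Index Terms.** Penalized maximum likelihood estimation, matrix completion, oracle inequalities, Hellinger affinity.

## I. Introduction

In a noisy matrix completion problem, one observes corrupted versions of some entries of a matrix $\mathbf X^*\in\mathbb R^{n_1\times n_2}$ and wishes to estimate all of them. This requires some structure that ties the unobserved entries to the observed ones. A *sparse factor model* supplies that structure by positing $\mathbf X^*=\mathbf D^*\mathbf A^*$, with both factors unknown and $\mathbf A^*$ sparse. Such models arise in image inpainting, dictionary learning, and subspace clustering.

Soni, Jain, Haupt, and Gonella [1] proved an oracle bound for $\ell_0$-penalized maximum likelihood estimation in this model, valid for a general noise distribution. The difficulty is that the loss involves every entry of the matrix, while the likelihood involves only the sampled entries. Their proof bridges this gap by showing that, for most sample sets, two sampled divergences are comparable to their complete-data counterparts, uniformly over all candidate estimates. We show that no such comparison is needed.

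### A. Our Contributions

We give a self-contained proof of the main theorem of [1], for the same estimator and the entire stated range of parameters. The proof has no "good" sample sets, no appeal to Bernstein's inequality, no exceptional event, and no code construction.

The idea is that each location contributes an independent factor to the likelihood ratio, and this factor equals one if the location is not sampled. A moment of the ratio can therefore be computed one location at a time. When the order of the moment is small enough, the result is controlled directly by the loss over the *whole* matrix. The regularization level prescribed in [1] is large enough to allow such an order.

### B. Connections with Existing Works

Bounding the risk of a penalized likelihood estimator by summing likelihood ratio moments over the candidates is the method of Barron and Cover [2] and of Li and Barron (see [3]), who use the square root of the ratio. Zhang [4, Corollary 3.1] treats other powers, and takes the power to be the reciprocal of the penalty multiplier. Step 3 of our proof is this known argument, written out in full.

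Averaging over a random design inside the moment is also known; see Kawakita and Takeuchi [5, Theorem 2] and, for tempered posteriors in matrix completion, Alquier and Ridgway [6]. The general bounds in these works control a Rényi divergence of the *observed* experiment. What we add is the observation, in Step 2, that under Bernoulli sampling this divergence controls the complete-matrix loss of [1], with a constant good enough to recover their theorem. The use of Jensen's inequality in that step is the familiar monotonicity of Rényi divergence in its order [7].

The analysis of [1] has been extended to inductive matrix completion [8] and to several tensor models [9]–[11]. All the proofs we know, including the recent one in [11], repeat or invoke the argument based on good sample sets. Minimax lower bounds for the matrix problem were obtained in [12].

### C. Outline

After some notation, Section II describes the problem and states our bound, with the theorem of [1] as a corollary. Section III works out two noise models, and Section IV comments on the method. The proofs are in the appendix. The proof of the theorem of [1] consists of Appendices A and B only.

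### D. Preliminaries

Logarithms are natural unless a base is shown. For densities or mass functions $p$ and $q$, the Kullback–Leibler (KL) divergence and the Hellinger affinity are
$$
\mathrm D(p\|q)=\mathbb E_p\left[\log\frac{p(Y)}{q(Y)}\right],\qquad 
\mathrm A(p,q)=\mathrm A(q,p)=\mathbb E_p\left[\sqrt{\frac{q(Y)}{p(Y)}}\right]\in[0,1].
$$
Jensen's inequality, applied to $-2\log(\cdot)$, gives
$$
-2\log \mathrm A(p,q)\le \mathrm D(p\|q).\tag{1}
$$
For matrices of parameters we put $\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})=\sum_{i,j}\mathrm D(p_{X^*_{i,j}}\|p_{X_{i,j}})$ and $\mathrm A(p_{\mathbf X},p_{\mathbf X^*})=\prod_{i,j}\mathrm A(p_{X_{i,j}},p_{X^*_{i,j}})$. We write $\|\mathbf M\|_0$ for the number of nonzero entries of $\mathbf M$, and $\|\mathbf M\|_{\max}$ for the largest magnitude of an entry. Throughout, $n=\max\{n_1,n_2\}$.

## II. Problem Statement, Approach, and a General Recovery Result

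The setting is that of [1]. The unknown matrix is $\mathbf X^*=\mathbf D^*\mathbf A^*$, where $\mathbf D^*\in\mathbb R^{n_1\times r}$, $\mathbf A^*\in\mathbb R^{r\times n_2}$, and $r\le n_2$. For constants $0<\mathrm A_{\max}\le n$ and $\mathrm X_{\max}\ge1$,
$$
\|\mathbf D^*\|_{\max}\le1,\qquad \|\mathbf A^*\|_{\max}\le \mathrm A_{\max},\qquad \|\mathbf X^*\|_{\max}\le \mathrm X_{\max}/2 .
$$

Fix an integer $m$ with $4\le m\le n_1n_2$, and let $\gamma=m/(n_1n_2)$. Each location belongs to the sample set $\mathcal S$ independently with probability $\gamma$. Given $\mathcal S$, the observations $\mathbf Y_{\mathcal S}$ have joint density or mass function
$$
p_{\mathbf X^*_{\mathcal S}}(\mathbf Y_{\mathcal S})=\prod_{(i,j)\in\mathcal S}p_{X^*_{i,j}}(Y_{i,j}).
$$
An expectation without a subscript is over both $\mathcal S$ and $\mathbf Y_{\mathcal S}$.

To define the candidates, fix $\beta\ge1$ and set
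$$
L=2^{\lceil\log_2 n^\beta\rceil},\qquad \ell=(\beta+2)\log n .
$$
Let $\mathcal D$ consist of the $n_1\times r$ matrices with entries in a uniform grid of $L$ levels on $[-1,1]$. Let $\mathcal A$ consist of the $r\times n_2$ matrices whose entries are zero or lie in a uniform grid of $L$ levels on $[-\mathrm A_{\max},\mathrm A_{\max}]$. The candidate class $\mathcal X$ is any nonempty subset of
$$
\mathcal X'=\{\mathbf X=\mathbf D\mathbf A:\ \mathbf D\in\mathcal D,\ \mathbf A\in\mathcal A,\ \|\mathbf X\|_{\max}\le \mathrm X_{\max}\}.
$$
Since a matrix may have several factorizations, we regard a candidate as a pair $(\mathbf D,\mathbf A)$, and sums and minima over $\mathcal X$ run over pairs. One is thus free to keep all factorizations of a matrix or only one. The estimator is
$$
\widehat{\mathbf X}\in\arg\min_{\mathbf X=\mathbf D\mathbf A\in\mathcal X}\left\{-\log p_{\mathbf X_{\mathcal S}}(\mathbf Y_{\mathcal S})+\lambda\|\mathbf A\|_0\right\},\tag{2}
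$$
with ties broken by any measurable rule. The following bound is proved in Appendix A.

**Theorem II.1.** *Let $C$ be a finite constant such that $-2\log \mathrm A(p_{X_{i,j}},p_{X^*_{i,j}})\le C$ for all $\mathbf X\in\mathcal X$ and all $(i,j)$. For every $\lambda\ge2\ell$, the estimator (2) satisfies*
$$
\frac{\mathbb E\left[-2\log \mathrm A(p_{\widehat{\mathbf X}},p_{\mathbf X^*})\right]}{n_1n_2}
\le\left(1+\frac{C\ell}{\lambda}\right)\min_{\mathbf X\in\mathcal X}\left\{\frac{\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})}{n_1n_2}+\lambda\,\frac{n_1r+\|\mathbf A\|_0}{m}\right\}.\tag{3}
$$

The main theorem of [1] follows by a substitution, given in Appendix B.

**Corollary II.1** (Soni, Jain, Haupt, and Gonella [1, Theorem II.1]). *Let $C_{\mathrm D}$ be a constant such that $\mathrm D(p_{X^*_{i,j}}\|p_{X_{i,j}})\le C_{\mathrm D}$ for all $\mathbf X\in\mathcal X$ and all $(i,j)$. For every*
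$$
\lambda\ge 2(\beta+2)\left(1+\frac{2C_{\mathrm D}}3\right)\log n,
$$
*the estimator (2) satisfies*
$$
\begin{aligned}
\frac{\mathbb E\left[-2\log \mathrm A(p_{\widehat{\mathbf X}},p_{\mathbf X^*})\right]}{n_1n_2}
&\le\frac{8C_{\mathrm D}\log m}{m}\\
&\quad+3\min_{\mathbf X\in\mathcal X}\left\{\frac{\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})}{n_1n_2}+\left(\lambda+\frac{4C_{\mathrm D}(\beta+2)\log n}{3}\right)\frac{n_1r+\|\mathbf A\|_0}{m}\right\}.
\end{aligned}\tag{4}
$$

Theorem II.1 improves on this statement in three ways. First, under the hypotheses of the corollary its leading factor is below $7/4$, and both terms of (4) that contain $C_{\mathrm D}$ are absent. Second, its threshold for $\lambda$ does not depend on the noise model. Third, it requires a uniform bound only on the negative log affinities, so $\mathcal X$ may contain candidates at infinite KL divergence from the truth.

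**Remark II.1.** Two details of the arXiv text of [1] matter when comparing statements.

- Its theorem prints $n_1p$ where (4) has $n_1r$. This is a misprint, as the last display of its proof shows.
- Its proof uses the inequality $\lceil\log_2 rn_2\rceil+\log_2L\le2\ell\log2$, which can fail slightly. For $n_1=n_2=4$, $r=3$, and $\beta=1$, the two sides are $6$ and about $5.77$. Our proof does not use this inequality, and it confirms the printed constants.

## III. Implications for Specific Noise Models

We illustrate Theorem II.1 in two of the noise models considered in [1]. In this section both grids include their endpoints, and we measure their resolution by
$$
\delta=4r\mathrm A_{\max}\,n^{-\beta}.
$$
Both corollaries are proved in Appendix C.

### A. Additive Gaussian Noise

Let $p_x$ be the Gaussian density with mean $x$ and variance $\sigma^2$.

**Corollary III.1.** *Let $\mathcal X=\mathcal X'$, choose $\beta\ge1$ so that $\delta\le \mathrm X_{\max}/\sqrt m$, and let $\lambda=(2+\mathrm X_{\max}^2/\sigma^2)\ell$. Then*
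$$
\frac{\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}{n_1n_2}\le16\,(\sigma^2+\mathrm X_{\max}^2)\,\ell\,\frac{n_1r+\|\mathbf A^*\|_0}{m}.
$$

The smallest admissible $\beta$ gives $\ell=O(\log n)$, so this is the rate found in [1].

### B. Poisson-distributed Observations

Let $p_x$ be the Poisson mass function with mean $x$, and suppose that every entry of $\mathbf X^*$ is at least $\mathrm X_{\min}>0$. Take $\mathcal X$ to be the set of entrywise nonnegative members of $\mathcal X'$. This class contains the zero matrix, so it admits no finite $C_{\mathrm D}$. Theorem II.1 nevertheless applies.

**Corollary III.2.** *Choose $\beta\ge1$ so that $\delta\le\min\{\mathrm X_{\min}/2,\,1/m\}$, and let $\lambda=(2+\mathrm X_{\max})\ell$. Then*
$$
\frac{\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}{n_1n_2}\le32\,\mathrm X_{\max}^2\,\ell\,\frac{n_1r+\|\mathbf A^*\|_0}{m}.
$$

Here the smallest admissible $\beta$ gives $\ell=O(\log\max\{n,1/\mathrm X_{\min}\})$. The minimum rate therefore enters only through a logarithm, whereas the Poisson bound in [1] has a factor $\mathrm X_{\max}^3/\mathrm X_{\min}$. For low-rank matrices and a different estimator, bounds that need no minimum rate appear in [13].

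## IV. Discussion and Conclusions

### A. Extensions to Other Data Models

The factor model is used only in Step 1 of the proof. Suppose instead that $\mathcal X$ is any countable class with $\sum_{\mathbf X}2^{-\mathrm{pen}(\mathbf X)}\le1$, that $C$ is as in Theorem II.1, and that $\widehat{\mathbf X}$ minimizes $-\log p_{\mathbf X_{\mathcal S}}(\mathbf Y_{\mathcal S})+\xi\,\mathrm{pen}(\mathbf X)$ for some $\xi\ge2\log2$. Steps 2 and 3, with $(d,\ell,\lambda)$ replaced by $(\mathrm{pen},\log2,\xi)$, give
$$
\frac{\mathbb E\left[-2\log \mathrm A(p_{\widehat{\mathbf X}},p_{\mathbf X^*})\right]}{n_1n_2}
\le\left(1+\frac{C\log2}{\xi}\right)\inf_{\mathbf X\in\mathcal X}\left\{\frac{\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})}{n_1n_2}+\xi\,\frac{\mathrm{pen}(\mathbf X)}{m}\right\}.
$$
For $C=C_{\mathrm D}$ and $\xi\ge(1+2C_{\mathrm D}/3)\,2\log2$, the leading factor is again below $7/4$. This recovers the general lemma in the appendix of [1]. The shape of the index set plays no role, so the tensor versions of that lemma in [9]–[11] follow as well.

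### B. Why Not the Square Root?

Consider a location at which the loss $-2\log\mathrm A$ equals $b$. Its contribution to the square root of the likelihood ratio has mean $1-\gamma+\gamma e^{-b/2}$. This stays above $1-\gamma$ however large $b$ is, because the location may go unobserved. With the square root, our argument therefore gives only the leading factor $1+C/2$, which is too weak for (4) when $C$ is large.

With a power $t$ of order $1/(1+C)$, the quantity $1-e^{-tb}$ is comparable to $tb$ throughout $0\le b\le C$. This choice of power does the work that Bernstein's inequality does in [1].

## Appendix

### A. Proof of Theorem II.1

Put $t=\ell/\lambda\in(0,1/2]$ and $c=\gamma/(1+tC)$. For a candidate $\mathbf X=\mathbf D\mathbf A$, denote its size, loss, and likelihood ratio by
$$
d(\mathbf X)=n_1r+\|\mathbf A\|_0,\qquad 
B(\mathbf X)=-2\log \mathrm A(p_{\mathbf X},p_{\mathbf X^*}),\qquad 
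R(\mathbf X)=\frac{p_{\mathbf X_{\mathcal S}}(\mathbf Y_{\mathcal S})}{p_{\mathbf X^*_{\mathcal S}}(\mathbf Y_{\mathcal S})}.
$$
The denominator of $R(\mathbf X)$ is positive almost surely, and $0\le B(\mathbf X)\le n_1n_2C$.

**Step 1: Counting.** Let $q=Le^{-\ell}$. Since $L\le2n^\beta$, we have $q\le2/n^2$. As $n_1n_2\ge4$, it follows that $q\le1/2$ and $n_2q\le2/n_2\le n_1/2$. Summing entry by entry over all of $\mathcal D\times\mathcal A$ gives
$$
\sum_{\mathbf X\in\mathcal X}e^{-\ell d(\mathbf X)}\le q^{n_1r}(1+q)^{n_2r}\le2^{-n_1r}e^{n_1r/2}\le1.\tag{5}
$$

**Step 2: One moment.** Fix a candidate $\mathbf X$ and a location $(i,j)$, and let $b=-2\log \mathrm A(p_{X_{i,j}},p_{X^*_{i,j}})\in[0,C]$. The function $u\mapsto u^{2t}$ is concave, so
$$
\mathbb E_{p_{X^*_{i,j}}}\left[\left(\frac{p_{X_{i,j}}(Y)}{p_{X^*_{i,j}}(Y)}\right)^{t}\right]
\le \mathrm A(p_{X_{i,j}},p_{X^*_{i,j}})^{2t}=e^{-tb}\le\frac1{1+tb}\le1-\frac{tb}{1+tC}.
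$$
Now $R(\mathbf X)^t$ is a product of independent factors, one for each of the $n_1n_2$ locations. The factor at $(i,j)$ equals the power above if $(i,j)\in\mathcal S$, and equals $1$ otherwise. Its mean is therefore at most
$$
(1-\gamma)+\gamma\left(1-\frac{tb}{1+tC}\right)=1-tcb\le e^{-tcb}.
$$
Multiplying over all locations,
$$
\mathbb E\left[R(\mathbf X)^t\right]\le e^{-tcB(\mathbf X)}.\tag{6}
$$

**Step 3: Comparison.** Fix $\mathbf X\in\mathcal X$ with $\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})<\infty$; if there is no such candidate, (3) is trivial. Then $\log R(\mathbf X)$ is integrable, with mean $-\gamma\,\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})$. Define the integrable random variable
$$
Z=cB(\widehat{\mathbf X})+\log R(\mathbf X)-\lambda d(\mathbf X).
$$
By (2), $\log R(\mathbf X)-\lambda d(\mathbf X)\le\log R(\widehat{\mathbf X})-\lambda d(\widehat{\mathbf X})$. Since $t\lambda=\ell$, this gives
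$$
e^{tZ}\le e^{tcB(\widehat{\mathbf X})}R(\widehat{\mathbf X})^t\,e^{-\ell d(\widehat{\mathbf X})}\le\sum_{\mathbf W\in\mathcal X}e^{tcB(\mathbf W)}R(\mathbf W)^t\,e^{-\ell d(\mathbf W)}.
$$
By (6) and (5), the sum has mean at most $1$. Jensen's inequality now yields $\mathbb E[Z]\le0$, that is,
$$
c\,\mathbb E\big[B(\widehat{\mathbf X})\big]\le\gamma\,\mathrm D(p_{\mathbf X^*}\|p_{\mathbf X})+\lambda d(\mathbf X).
$$
Dividing by $c\,n_1n_2=m/(1+C\ell/\lambda)$ and minimizing over $\mathbf X$ proves (3). $\blacksquare$

### B. Proof of Corollary II.1

By (1), we may take $C=C_{\mathrm D}$ in Theorem II.1. The hypothesis $\lambda\ge(2+4C_{\mathrm D}/3)\ell$ gives both $\lambda\ge2\ell$ and $C_{\mathrm D}\ell/\lambda<3/4$. Hence (3) holds with a leading factor below $7/4$. This implies (4), in which the leading factor is $3$ and the additional terms are nonnegative. $\blacksquare$

### C. Proofs of Corollaries III.1 and III.2

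Round the entries of $\mathbf D^*$ and the nonzero entries of $\mathbf A^*$ to the nearest grid levels, and call the results $\mathbf D_Q$ and $\mathbf A_Q$. Then $\|\mathbf A_Q\|_0\le\|\mathbf A^*\|_0$. For $\mathbf X_Q=\mathbf D_Q\mathbf A_Q$, we have
$$
\mathbf X_Q-\mathbf X^*=\mathbf D_Q(\mathbf A_Q-\mathbf A^*)+(\mathbf D_Q-\mathbf D^*)\mathbf A^*.
$$
Since $L\ge n^\beta\ge2$, it follows that $\|\mathbf X_Q-\mathbf X^*\|_{\max}\le2r\mathrm A_{\max}/(L-1)\le\delta$. In both corollaries $\delta\le \mathrm X_{\max}/2$, so $\mathbf X_Q\in\mathcal X'$.

Write $\rho=\ell(n_1r+\|\mathbf A^*\|_0)/m$, and note that $\rho\ge1/m$. In each case below $\lambda=(2+C)\ell$, so the leading factor in (3) is at most $2$.

*Gaussian noise.* Here
$$
-2\log \mathrm A(p_x,p_{x^*})=\frac{(x-x^*)^2}{4\sigma^2},\qquad \mathrm D(p_{x^*}\|p_x)=\frac{(x-x^*)^2}{2\sigma^2},
$$
so we may take $C=\mathrm X_{\max}^2/\sigma^2$. Evaluating (3) at $\mathbf X_Q$ bounds the per-element mean squared error by
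$$
8\sigma^2\left(\frac{\delta^2}{2\sigma^2}+(2+C)\rho\right)\le(16\sigma^2+12\mathrm X_{\max}^2)\rho\le16(\sigma^2+\mathrm X_{\max}^2)\rho .
$$

*Poisson observations.* For $x,x^*\in[0,\mathrm X_{\max}]$,
$$
\frac{(x-x^*)^2}{4\mathrm X_{\max}}\le\left(\sqrt x-\sqrt{x^*}\right)^2=-2\log \mathrm A(p_x,p_{x^*})\le \mathrm X_{\max},
$$
so we may take $C=\mathrm X_{\max}$. Each entry $x$ of $\mathbf X_Q$ is at least $\mathrm X_{\min}-\delta\ge\delta$, so $\mathbf X_Q\in\mathcal X$. If $x^*$ is the corresponding entry of $\mathbf X^*$, the inequality $\log u\le u-1$ gives
$$
\mathrm D(p_{x^*}\|p_x)=x^*\log\frac{x^*}{x}-x^*+x\le\frac{(x-x^*)^2}{x}\le\delta\le\rho .
$$
Evaluating (3) at $\mathbf X_Q$ bounds the per-element mean squared error by $8\mathrm X_{\max}(3+\mathrm X_{\max})\rho$. This is at most $32\mathrm X_{\max}^2\rho$ because $\mathrm X_{\max}\ge1$. $\blacksquare$

## References

[1] A. Soni, S. Jain, J. Haupt, and S. Gonella, "Noisy matrix completion under sparse factor models," *IEEE Trans. Inform. Theory*, vol. 62, no. 6, 2016. Numbering follows arXiv:1411.0282.

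[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[3] J. Q. Li, *Estimation of Mixture Models*, Ph.D. thesis, Yale University, 1999.

[4] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, no. 5, pp. 2180–2210, 2006.

[5] M. Kawakita and J. Takeuchi, "Minimum description length principle in supervised learning with application to lasso," arXiv:1607.02914, 2016.

[6] P. Alquier and J. Ridgway, "Concentration of tempered posteriors and of their variational approximations," *Ann. Statist.*, vol. 48, no. 3, pp. 1475–1497, 2020.

[7] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inform. Theory*, vol. 60, no. 7, 2014.

[8] A. Soni, T. Chevalier, and S. Jain, "Noisy inductive matrix completion under sparse factor models," arXiv:1609.03958, 2016.

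[9] S. Jain, A. Gutierrez, and J. Haupt, "Noisy tensor completion for tensors with a sparse canonical polyadic factor," arXiv:1704.02534, 2017.

[10] X. Zhang and M. K. Ng, "Sparse nonnegative tensor factorization and completion with noisy observations," arXiv:2007.10626, 2020.

[11] M. Chen, M. Bai, Q. Wei, and Z. Wang, "Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds," arXiv:2611.41103, 2026.

[12] A. V. Sambasivan and J. D. Haupt, "Minimax lower bounds for noisy matrix completion under sparse factor models," arXiv:1510.00701, 2015.

[13] A. D. McRae and M. A. Davenport, "Low-rank matrix completion and denoising under Poisson noise," arXiv:1907.05325, 2019.
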